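# Coordinated trajectory tracking of multiple VTOL UAVs over intermittent and delayed networks without a leader model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a team of vertical take-off and landing (VTOL) unmanned aerial vehicles (UAVs) can exactly track a leader for which no model is available. The links are directed and may be sampled, switching and delayed. The nodes share a clock, and the age of the information reaching each follower is bounded by an unknown constant. The leader reports its recent past with finite precision. Its angular velocity is bounded, and its motion leaves a known, arbitrarily small margin inside the followers' thrust and torque limits. A single distributed controller is shown to achieve asymptotic tracking from all initial states if the ages tend to zero or if the leader is predictable, meaning that each of its limit motions is determined by its past. For classes of leaders defined by a spectral set and by finitely many or log-convex derivative bounds, a necessary and sufficient condition is obtained: the ages tend to zero, or the bounds are quasi-analytic, or the spectral set has a gap. The same controller succeeds in all three cases. Its memory grows with time, and no convergence rate is claimed.

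## 1 Introduction

Formations of VTOL UAVs are difficult to control for two reasons. Each vehicle is under-actuated and has limited thrust and torque. In addition, the desired trajectory reaches most vehicles only through other vehicles, over links that may be slow or interrupted. Hierarchical designs deal with the under-actuation by extracting a command attitude from a command force [1,2].

Work on exact leader-follower tracking falls broadly into two groups. In the first, the leader is arbitrary apart from bounds on its derivatives, but the network is connected at every instant. Zou and Meng [1] proved asymptotic tracking for VTOL UAVs with continuous, delay-free communication over a fixed directed graph with a spanning tree. The sliding mode estimators of [3] allow the graph to switch as long as it always contains such a tree.

In the second group, the network may be only jointly connected, but the leader is generated by a model, usually a known linear system [4,5]. Adaptive observers can learn unknown frequencies in a model of given structure [6]. Without a model, joint connectivity gives input-to-state bounds [7]. Jointly connected networks of UAVs were treated in [8–10]. To the best of our knowledge, it has not been determined which unmodelled leaders can be tracked exactly over such networks. As for actuator limits, a recent global result for a single vehicle [11] requires a vertical reference acceleration smaller than gravity and torque limits above a worst-case gyroscopic bound.

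This paper develops a controller that uses no model of the leader. It assumes a common clock, a bounded age of information, and a leader that reports its recent past, has bounded angular velocity and is feasible with a known margin. There are three contributions.

First, exact tracking is proved for every predictable leader under arbitrarily long, bounded outages and delays. Within the class of [1], this covers almost periodic accelerations, accelerations with any spectral gap, and outputs of unknown analytic systems on compact sets, chaotic ones included. When the ages tend to zero, predictability is not needed, so the conclusion of [1] is a special case.

Second, for classes defined by a spectral set and by finitely many or log-convex derivative bounds, solvability is characterized completely. In particular, no protocol can track the whole class of [1] if the age at some follower fails to tend to zero.

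Third, in contrast to [1,11], the thrust and torque stay in a prescribed convex set that need only contain, with some margin, the leader's nominal input and an input of zero torque.

Several ingredients are borrowed. The estimator uses Lorenz's method of analogues [12], and its analysis adapts the compactness argument for nearest-neighbour prediction of Kulkarni and Posner [13]. Predictability is related to determinism in topological dynamics [14], and the age of information comes from [15]. The vehicle controller uses extremal aiming [16], time scaling [17], the pursuit idea of following the target's trail (see [18]), low-gain feedback [19] and an auxiliary system as in [1,2].

Section 2 gives the problem and the preliminaries. Section 3 contains the design, the stability proof and the solvability criterion. Section 4 gives examples, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tuple. $\mathbb B(\rho)$ is the closed ball of radius $\rho$ about the origin, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. The matrix $x^\times$ satisfies $x^\times y=x\times y$, and $\vee$ is the inverse of $\times$. $\Pi_U$ is the projection onto a closed convex set $U$. Differential relations hold almost everywhere. Ties in minimizations are broken by any fixed rule.

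## 2 Background

### 2.1 Problem statement

Follower $i\in\mathcal V=\{1,\dots,n\}$ has state $x_i=(p_i,v_i,R_i,\omega_i)$, with $R_i\in\mathrm{SO}(3)$, and obeys
$$\dot p_i=v_i,\quad \dot v_i=-ge_3+\frac{T_i}{m_i}R_ie_3,\quad \dot R_i=R_i\omega_i^\times,\quad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i. \tag{1}$$
Its input $u_i=(T_i,\tau_i)$ must lie in a compact convex set $U_i\subset[0,\infty)\times\mathbb R^3$. Limits on individual rotor thrusts give such a set. Let $\mathcal T_i$ be the projection of $U_i$ onto the torque coordinates. Each follower measures its own state and knows $J_i$, $U_i$ and its offset $\delta_i$.

The leader, labelled $0$, has a locally absolutely continuous state $x_r=(p_r,v_r,R_r,\omega_r)$, with $R_r\in\mathrm{SO}(3)$ and
$$\dot p_r=v_r,\qquad \dot v_r=-ge_3+f_rR_re_3,\qquad \dot R_r=R_r\omega_r^\times. \tag{2}$$
No node, including the leader, knows the future of $x_r$. The nominal input of follower $i$ is
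$$u_i^r=(m_if_r,\tau_i^r),\qquad \tau_i^r=J_i\dot\omega_r+\omega_r^\times J_i\omega_r.$$
The objective is
$$\mathcal E_i(t):=\|x_i(t)-x_r(t)-(\delta_i,0,0,0)\|\to0,\qquad i\in\mathcal V. \tag{3}$$
It includes the position and velocity objective of [1].

**Assumption 2.1.** There are known constants $\varepsilon\in(0,1]$ and $\Lambda\ge1$ such that, for all $i\in\mathcal V$:

(a) $\Lambda^{-1}\le m_i\le\Lambda$, $\ \Lambda^{-1}I_3\le J_i\le\Lambda I_3$, $\ U_i\subset\mathbb B(\Lambda)$ and $\mathbb B(\varepsilon)\subset\mathcal T_i$;

(b) $\|\omega_r\|\le\Lambda$ and $u_i^r(t)+\mathbb B(\varepsilon)\subset U_i$ for almost all $t$.

It follows that $\varepsilon/\Lambda\le f_r\le\Lambda^2$ and that $\dot v_r$, $\dot R_r$ and $\dot\omega_r$ are bounded.

In [1] the leader supplies only a position trajectory. To include that case, let $N(w)$ be the minimal rotation taking $e_3$ to $\bar w=(w_1,w_2,1)^T/\|(w_1,w_2,1)\|$:
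$$N(w)=I_3+(e_3\times\bar w)^\times+\frac{((e_3\times\bar w)^\times)^2}{1+\bar w_3}. \tag{4}$$
The map $N:\mathbb R^3\to\mathrm{SO}(3)$ is smooth, and $N(0)=I_3$.

**Definition 2.1 (Position leader).** A position leader is a trajectory $p_r$ such that the components of $\ddot p_r$, $p_r^{(3)}$ and $p_r^{(4)}$ are bounded in absolute value by constants $M_0<g$, $M_1$ and $M_2$. It is completed to a solution of (2) by
$$F=\ddot p_r+ge_3,\qquad f_r=\|F\|,\qquad R_r=N(F/F_3). \tag{5}$$

The gain conditions of [1] require these three bounds. Since $F_3\ge g-M_0$, Assumption 2.1 holds for all such leaders, with common $\varepsilon$ and $\Lambda$, when $U_i=[0,\bar T]\times\mathbb B(\bar\tau)$ and $\bar T,\bar\tau$ are large enough.

### 2.2 Graph theory

Communication is described by a set of *deliveries* $(j,i,t,t')$ with $0\le t<t'$. Such a delivery means that a message sent by node $j$ at time $t$ reaches node $i$ at time $t'$. Every bounded interval contains finitely many departures. The deliveries do not depend on the motion and are not known in advance.

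A *path* is a sequence of deliveries in which each one departs from the receiver of the previous one, no earlier than that arrival. Let $\theta_i(t)$ be the latest departure time of a path from the leader that reaches $i$ by time $t$. Put $\theta_i(t)=0$ if there is no such path. The *ultimate age* at follower $i$ is
$$A_i=\limsup_{t\to\infty}\,(t-\theta_i(t)).$$

**Assumption 2.2.** The nodes share a clock, and $A_i<\infty$ for all $i\in\mathcal V$.

**Remark 2.1.** Suppose that, in every interval of length $\Delta$, the deliveries made within that interval contain a spanning tree rooted at the leader. Information leaving the leader after a given time then reaches a new follower in each successive interval, so $A_i\le n\Delta$. Thus uniform joint connectivity with bounded delays gives finite ages. If the permanent links of [1] are used with $(t,t')=(\sqrt k,\sqrt{k+1})$, $k\in\mathbb N$, then $A_i=0$.

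### 2.3 Limit motions and predictability

Extend all signals by zero to negative times. For $x=(p,v,R,\omega)$, define the *window* at time $t$ as the following function of $a\in\mathbb R$:
$$W_t[x](a)=\big(p(t+a)-p(t)-av(t),\ v(t+a)-v(t),\ R(t+a),\ \omega(t+a)\big). \tag{6}$$
On each compact interval, the windows $W_t[x_r]$ with $t$ large are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, every sequence $t_j\to\infty$ has a subsequence along which they converge locally uniformly. Let $\Omega$ be the set of these *limit motions*.

**Definition 2.2 (Predictable leader).** The *branching* of the leader over a horizon $A\ge0$ is
$$D(A)=\sup\{\|X(a)-X'(a)\|:\ X,X'\in\Omega,\ X=X'\text{ on }(-\infty,0],\ 0\le a\le A\}. \tag{7}$$
The leader is *predictable* if $D\equiv0$.

Every leader satisfies $D(0)=0$.

A positive sequence $(M_k)_{k\ge0}$ is *log-convex* if $M_k^2\le M_{k-1}M_{k+1}$. We call it *quasi-analytic* if it is log-convex and $\sum_{k\ge1}M_{k-1}/M_k=\infty$. Two classical facts will be used.

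**Lemma 2.1** (Denjoy–Carleman [20, Theorems 19.10 and 19.11]). *Let $(M_k)$ be log-convex. Consider the smooth functions $\phi$ on $\mathbb R$ that satisfy $|\phi^{(k)}|\le B_0B^kM_k$ for all $k$ and some $B_0,B>0$. If $(M_k)$ is quasi-analytic, any such function vanishing on a half-line is zero. Otherwise, some nonzero such function has compact support.*

**Lemma 2.2** ([21, Theorem XII]). *If $\phi\in L^2(\mathbb R)$ vanishes on a half-line and its Fourier transform vanishes on an interval, then $\phi=0$.*

## 3 Main results

The design is hierarchical. A distributed estimator first forecasts the leader's present state from outdated information. A command force and bounded inputs are then developed for each UAV so that small estimation errors cause proportionally small tracking errors. After the stability analysis, the conditions for exact tracking are shown to be necessary for the classes described in the introduction.

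### 3.1 Distributed estimator design

Choose positive functions $\ell(\theta)\to\infty$ and $\varrho(\theta)\to0$. Both may converge arbitrarily slowly. The packet sent by the leader at time $\theta$ contains the stamp $\theta$ and a step function that approximates $x_r$ within $\varrho(\theta)$ on $[\theta-\ell(\theta),\theta]$. Finitely many rounded samples, selected by a fixed rule, provide such a function. Follower $i$ does three things.

*Relay.* It keeps and forwards the packet with the largest stamp that it has received. By induction over the deliveries, this stamp is $\theta_i(t)$.

*Record.* It maintains a signal $\check x_i=(\check p_i,\check v_i,\check R_i,\check\omega_i)$, initially zero. When its stamp rises from $\theta^-$ to $\theta$, it copies the new packet into $\check x_i$ on the part of $(\theta^-,\theta]$ that the packet covers.

*Forecast.* For the current stamp $\theta$, it looks for an earlier time whose past resembles the past of $\theta$. Among the multiples $\varsigma$ of $1/(1+\theta)$ in $[0,\theta/2]$, let $\varsigma^*$ minimize
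$$\Phi_\theta(\varsigma)=\frac1{1+\varsigma}+\sum_{k=1}^{\lceil\theta\rceil}2^{-k}\min\Big\{1,\ \sup_{[-k,0]}\big\|W_\varsigma[\check x_i]-W_\theta[\check x_i]\big\|\Big\}. \tag{8}$$
With $a=\min\{t-\theta,\theta/2\}$, the estimate of $x_r(t)$ is
$$\hat x_i(t)=\big(\check p_i(\theta)+a\check v_i(\theta),\ \check v_i(\theta),\ 0,\ 0\big)+W_{\varsigma^*}[\check x_i](a). \tag{9}$$
Since $\varsigma^*+a\le\theta$, only recorded values are used. The estimator has no gains and uses no information about the graph, the delays or the leader's dynamics.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2,*
$$\limsup_{t\to\infty}\|\hat x_i(t)-x_r(t)\|\le D(A_i),\qquad i\in\mathcal V. \tag{10}$$

*Proof.* Proposition 3.1 shows that the record becomes accurate, and Proposition 3.2 derives (10) from that fact. ∎

**Proposition 3.1.** *Under Assumption 2.2, $\check x_i(t)-x_r(t)\to0$ as $t\to\infty$.*

*Proof.* Finite age gives $\theta_i(t)\to\infty$. Suppose that the stamp rises from $\theta^-$ to $\theta$ at a sufficiently late time $t'$. Then $\theta-\theta^-\le t'-\theta^-\le A_i+1\le\ell(\theta)$. The packet therefore covers all of $(\theta^-,\theta]$, with error at most $\varrho(\theta)$. ∎

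**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, $\check x_i-x_r\to0$ implies (10).*

*Proof.* The hypothesis and (6) give
$$W_t[\check x_i]-W_t[x_r]\to0\quad\text{locally uniformly as }t\to\infty. \tag{11}$$
Choose $t_j\to\infty$ along which the upper limit in (10) is attained. Put $\theta^j=\theta_i(t_j)$ and $a_j=t_j-\theta^j$. Then $\theta^j\to\infty$, and $a_j\le\theta^j/2$ for large $j$. After passing to a subsequence, $a_j\to a\le A_i$ and $W_{\theta^j}[x_r]\to X\in\Omega$.

We first show that $\min\Phi_{\theta^j}\to0$. Fix an index $l$, and let $\varsigma_{jl}$ be the admissible point for the stamp $\theta^j$ that is nearest to $\theta^l$. Then $\varsigma_{jl}\to\theta^l$ as $j\to\infty$. For $k<\theta^l$, continuity of $x_r$ gives $W_{\varsigma_{jl}}[x_r]\to W_{\theta^l}[x_r]$ uniformly on $[-k,0]$. Moreover, $W_{\theta^l}[x_r]\to X$ as $l\to\infty$. Together with (11), this shows that each term of (8) tends to zero when we take first $\limsup_j$ and then $\lim_l$. The $k$-th term of the sum is at most $2^{-k}$, so
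$$\lim_{l\to\infty}\limsup_{j\to\infty}\Phi_{\theta^j}(\varsigma_{jl})=0.$$
Hence the minimizers $\varsigma_j^*$ satisfy $\Phi_{\theta^j}(\varsigma_j^*)\to0$.

The first term of (8) now forces $\varsigma_j^*\to\infty$. Along a further subsequence, $W_{\varsigma_j^*}[x_r]\to X'\in\Omega$. The other terms of (8), with (11), force $X'=X$ on $(-\infty,0]$. Finally,
$$x_r(t_j)=\big(p_r(\theta^j)+a_jv_r(\theta^j),\ v_r(\theta^j),\ 0,\ 0\big)+W_{\theta^j}[x_r](a_j).$$
Subtracting this from (9) gives $\hat x_i(t_j)-x_r(t_j)\to X'(a)-X(a)$. The norm of this limit is at most $D(A_i)$. ∎

### 3.2 Problem transformation

The estimates do not depend on the followers' motion. Each UAV can therefore be treated separately, and the index $i$ is omitted through Section 3.5, except in Theorem 3.2.

The estimate $\hat x=(\hat p,\hat v,\hat R,\hat\omega)$ has jumps, so it cannot be differentiated as in [1]. We regard it instead as a noisy measurement of $x_r$. The variables below are defined by formulas in $x_r$. The controller evaluates the same formulas with $\hat x$ in place of $x_r$, and the results carry a hat. All the formulas make sense when $\hat R\notin\mathrm{SO}(3)$. The controller states $\eta,\xi,\lambda$ are common to both versions.

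From now on, $C$ and the constants in $O(\cdot)$ depend only on $\varepsilon$, $\Lambda$ and $g$.

Put $p^e=p-p_r-\delta$, $v^e=v-v_r$, $b=R_re_3$ and $\beta=b^TRe_3$. For a command $(R_c,\omega_c)$, define
$$E=R_c^TR,\qquad \psi=\tfrac12(E-E^T)^\vee,\qquad \Psi=\|R-R_c\|,\qquad r=\omega-E^T\omega_c+\psi,$$
and let $\tau_c=J\dot\omega_c+\omega_c^\times J\omega_c$.

**Lemma 3.1.** *Suppose that $R_c\in\mathrm{SO}(3)$, $\dot R_c=R_c\omega_c^\times$, and $\omega_c,\dot\omega_c=O(1)$. While $\|r\|+\Psi\le1$,*
$$J\dot r=\tau-\tau_c+O(\|r\|+\Psi),\qquad \dot\Psi\le-\tfrac12\Psi+2\|r\|. \tag{12}$$

*Proof.* We have $\dot E=E(r-\psi)^\times$. Thus $E-I_3$, $\dot E$, $\dot\psi$ and $\omega-\omega_c$ are all $O(\|r\|+\Psi)$. Substitution in
$$J\dot r=\tau-\omega^\times J\omega-J\dot E^T\omega_c-JE^T\dot\omega_c+J\dot\psi$$
gives the first relation.

If $E$ is a rotation through an angle $\vartheta$, then $\Psi^2=4(1-\cos\vartheta)$ and $\|\psi\|^2=\sin^2\vartheta$. Hence $\Psi^2/4\le\|\psi\|^2\le\Psi^2/2$ for $\Psi\le2$. Differentiating $\Psi^2=6-2\operatorname{tr}E$ gives $\Psi\dot\Psi=2\psi^T(r-\psi)$, and the second relation follows. ∎

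### 3.3 Command force development

Position errors are removed by a small, slowly varying correction $\eta\in\mathbb R^3$ of the leader's force. For a time scale $\lambda\ge1$, define
$$z=\Big(\frac{p^e}{\lambda^2},\ \frac{v^e}{\lambda},\ \eta,\ \lambda\dot\eta\Big),\qquad y_1=z_1,\quad y_2=z_2+y_1,\quad y_3=z_3+k_2y_2,\quad y_4=z_4+k_3y_3.$$
Write $y=Pz$. The matrix $P$ is invertible. Put $\alpha=\varepsilon/(2\Lambda)$.

**Lemma 3.2.** *There are $k_2,k_3,k_4>0$, depending only on $\varepsilon$ and $\Lambda$, such that*
$$y^TP\,(z_2,\ Gz_3,\ z_4,\ -k_4y_4)\le-\tfrac12\|y\|^2$$
*for all $z$ and all symmetric $G$ with $\alpha I_3\le G\le2\Lambda^2I_3$.*

*Proof.* The blocks of $y'=P(z_2,Gz_3,z_4,-k_4y_4)$ are
$$y_1'=y_2-y_1,\quad y_2'=G(y_3-k_2y_2)+y_1',\quad y_3'=y_4-k_3y_3+k_2y_2',\quad y_4'=-k_4y_4+k_3y_3'.$$
With $k_2=2/\alpha$,
$$y_1^Ty_1'+y_2^Ty_2'\le-\|y_1\|^2-\|y_2\|^2+y_2^TGy_3.$$
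Young's inequality bounds $y_2^TGy_3+k_2y_3^Ty_2'$ by $\frac14(\|y_1\|^2+\|y_2\|^2)+C'\|y_3\|^2$, with $C'$ independent of $k_3$. Take $k_3=C'+\frac34$. Likewise, $y_3^Ty_4+k_3y_4^Ty_3'$ is at most $\frac14\sum_{j\le3}\|y_j\|^2+C''\|y_4\|^2$, with $C''$ independent of $k_4$. Take $k_4=C''+\frac12$ and add the terms. ∎

Let $\Gamma=\operatorname{diag}\{2,1,0,-1\}\otimes I_3$ and $\kappa=1/(4\|P\Gamma P^{-1}\|)$. The auxiliary system is
$$\ddot\eta=-\frac{k_4\hat y_4}{\lambda^2},\qquad \dot\lambda=-\kappa\ \text{ until }\lambda=1,\text{ after which }\lambda\equiv1. \tag{13}$$
With $w=R_r^T\eta$, the command attitude and angular velocity are
$$R_c=R_rN(w),\qquad \omega_c=N(w)^T\omega_r+\big(N(w)^T\,\mathrm dN(w)[R_r^T\dot\eta-\omega_r^\times w]\big)^\vee. \tag{14}$$
The argument of $\mathrm dN(w)$ is $\dot w$, so $\dot R_c=R_c\omega_c^\times$. The extraction has no singularity. By (4), the direction of the command force satisfies
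$$\frac{R_ce_3}{b^TR_ce_3}=b+(I_3-bb^T)\eta. \tag{15}$$
Its magnitude involves $f_r$, which is not estimated. The magnitude is therefore regulated through a sliding variable $s$:
$$\zeta=v^e-\xi,\qquad s=b^T\zeta,\qquad \dot\xi=\eta+\hat\zeta-(\hat R\hat\omega)^\times\hat\zeta. \tag{16}$$

### 3.4 Applied thrust and torque development

The applied input is always
$$u=\Pi_U\big(-(1+t)\hat h\big), \tag{17}$$
where $h\in\mathbb R^4$ is specified below. This input minimizes $\hat h^Tu+\|u\|^2/(2(1+t))$ over $U$. Hence
$$h^T(u-u')\le\frac{\Lambda^2}{2(1+t)}+2\Lambda\|\hat h-h\|\qquad\text{for all }u'\in U. \tag{18}$$

Far from the leader's attitude, the torque margin may be too small to cancel the gyroscopic terms. The follower then joins the leader's earlier attitude history and flies along it slightly faster than the leader did.

**Lemma 3.3.** *Any two points of $\mathrm{SO}(3)\times\mathbb B(\Lambda)$ are joined by an attitude motion of duration $L=14\Lambda^2/\varepsilon$ with $\|\tau\|\le\varepsilon/2$ and $\|J\omega\|\le\Lambda^2$.*

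*Proof.* The torque $-\frac\varepsilon2J\omega/\|J\omega\|$ reduces $\|J\omega\|$ at the rate $\varepsilon/2$. It brings the first point to rest within time $2\Lambda^2/\varepsilon$. The attitude equations are invariant under $(t,\omega)\mapsto(-t,-\omega)$, so the second point can be reached from some rest state within the same time.

Join the two rest states by a rotation about a fixed axis through an angle of at most $\pi$. Use the profile $\varphi(x)=3x^2-2x^3$ over the remaining time $L'\ge10\Lambda^2/\varepsilon$. Then $\|\omega\|\le3\pi/(2L')<1$ and $\|\dot\omega\|\le6\pi/L'^2$, so $\|\tau\|\le42\Lambda/L'^2\le\varepsilon/2$. ∎

A *replay* starts at a time $t_0$ with $\|\omega(t_0)\|\le\Lambda$. Let $(R^\sharp,\omega^\sharp)$ be a point of $\mathrm{SO}(3)\times\mathbb B(\Lambda)$ nearest to $(\hat R,\hat\omega)(t_0)$. Define a trail $(R_\gamma,\omega_\gamma)$ in two parts:

- On $[t_0-L,t_0]$, it is the motion of Lemma 3.3 from $(R,\omega)(t_0)$ to $(R^\sharp,\omega^\sharp)$.
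- After $t_0$, it is $(R_r,\omega_r)$. The controller uses its stored estimates for this part.

With $H=48L\Lambda^2/\varepsilon$, the command on $[t_0,t_0+H]$ is
$$\sigma(t)=t-L+L\varphi\Big(\frac{t-t_0}{H}\Big),\qquad R_c=R_\gamma(\sigma),\qquad \omega_c=\dot\sigma\,\omega_\gamma(\sigma). \tag{19}$$
It is causal because $\sigma(t)\le t$. It starts at $(R,\omega)(t_0)$ and ends at $(R_r,\omega_r)(t_0+H)$. It can jump only at the *junction*, the time at which $\sigma=t_0$.

**Lemma 3.4.** *On either side of the junction, (19) satisfies the hypotheses of Lemma 3.1, and $\tau_c+\mathbb B(\varepsilon/4)\subset\mathcal T$.*

*Proof.* On both parts of the trail, $\|J\omega_\gamma\|\le\Lambda^2$ and the torque $\tau_\gamma$ satisfies $\tau_\gamma+\mathbb B(\varepsilon/2)\subset\mathcal T$. Thus $\omega_\gamma,\dot\omega_\gamma=O(1)$. The chain rule gives $\dot R_c=R_c\omega_c^\times$ and
$$\tau_c=\dot\sigma^2\tau_\gamma(\sigma)+\ddot\sigma J\omega_\gamma(\sigma).$$
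Both $|\dot\sigma^2-1|$ and $|\ddot\sigma|$ are at most $6L/H$. Hence $\omega_c,\dot\omega_c=O(1)$ and $\|\tau_c-\tau_\gamma(\sigma)\|\le12L\Lambda^2/H=\varepsilon/4$. ∎

Put $Y=|s|+\|r\|+\Psi$, with $s=0$ during a replay, and put $Z=Y+\|y\|$. Fix a threshold $\mu\in(0,\frac12]$. Starting at $t=0$, the controller cycles through three phases.

1. **Braking.** Use $h=(0,\omega)$ until $\|\omega\|\le\Lambda$.
2. **Replay.** Use the command (19) and $h=(0,r)$ for a time $H$.
3. **Tracking.** Reset $\eta=\dot\eta=0$, $\xi=\hat v^e$ and
$$\lambda=\max\Big\{1,\ \big(8\|P\|\|\hat p^e\|/\mu\big)^{1/2},\ 8\|P\|\|\hat v^e\|/\mu\Big\},$$
so that $\|\hat y\|\le\mu/4$. Use (13), (14), (16) and $h=(\beta s,r)$. The phase ends at the infimum of the times at which $\hat Z\ge\mu$, if there are any.

### 3.5 Stability analysis

**Theorem 3.2.** *There are positive constants $\mu$, $c$ and $C$, depending only on $\varepsilon$, $\Lambda$ and $g$, with the following property. Consider the UAVs (1) under Assumptions 2.1 and 2.2, with the estimator (9) and the input (17). For all initial states, the closed-loop solution exists on $[0,\infty)$ and $u_i(t)\in U_i$. If $D(A_i)<c$, then follower $i$ changes phase finitely often and*
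$$\limsup_{t\to\infty}\mathcal E_i(t)\le C\,D(A_i). \tag{20}$$
*In particular, objective (3) is achieved if the leader is predictable or if $A_i=0$ for all $i$.*

*Proof.* The signal $\hat x$ is piecewise continuous and locally bounded. In each phase, the dynamics are locally Lipschitz in the state, with $\lambda$ a known function of time. There is no finite escape: the inputs are bounded, $\|J\omega\|$ grows at most linearly, and $\eta,\xi$ obey linear equations with locally bounded data. Phases cannot accumulate, because each cycle lasts at least $H$.

During braking, (18) gives
$$\frac{\mathrm d}{\mathrm dt}\,\tfrac12\omega^TJ\omega\le-\varepsilon\|\omega\|+\frac{\Lambda^2}{2(1+t)}.$$
Since $\|\omega\|\ge1$ there, every braking phase ends.

Fix $\nu$ with $D(A)<\nu<c$. By Theorem 3.1, there is a time $t_*$ after which
$$\|\hat x-x_r\|\le\nu,\qquad \frac{\Lambda^2}{2(1+t)}\le\nu.$$
The constants in what follows do not depend on $\mu$ or $\nu$. We choose $\mu$ small in terms of those constants, and then $c\le\mu$ small in terms of $\mu$. Proposition 3.3 bounds the effect of the estimation error. Propositions 3.4 and 3.5 treat the inner and outer loops, and Proposition 3.6 shows that switching stops.

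**Proposition 3.3.** *There is a constant $C_0\ge1$ such that $\frac{\mathrm d}{\mathrm dt}\|\zeta\|\le-\|\zeta\|+C_0$ during tracking for $t\ge t_*$. Moreover, along the tracking dynamics, whenever $t\ge t_*$, $\|\zeta\|\le2C_0$ and $\min\{Z,\hat Z\}\le1$,*
$$|\hat Z-Z|+\|\hat h-h\|\le C\nu,\qquad \dot s=\frac{\beta T}{m}-f_r-b^T\eta-s+O(\nu). \tag{21}$$

*Proof.* Either of $Z\le1$ and $\hat Z\le1$ gives $\eta,\dot\eta=O(1)$. Since $\hat\zeta=\zeta+O(\nu)$, equation (16) gives
$$\dot\zeta=\dot v^e-\eta-\zeta+(\hat R\hat\omega)^\times\zeta+O(\nu),\qquad \dot v^e=\frac TmRe_3-f_rb=O(1).$$
The cross product is orthogonal to $\zeta$, which proves the first claim.

Since $\lambda\ge1$, we have $\hat y-y=O(\nu)$. For bounded $\eta,\dot\eta,\zeta$, the quantities $s$, $r-\omega$, $\Psi$ and $\beta$ are Lipschitz functions of $(R_r,\omega_r,\zeta)$ on the bounded set concerned. This gives the first part of (21).

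For the second part, use $\dot b=(R_r\omega_r)^\times b$ and $\hat R\hat\omega=R_r\omega_r+O(\nu)$. The two cross-product terms in $\dot s=\dot b^T\zeta+b^T\dot\zeta$ then cancel up to $O(\nu)$. ∎

Call a subinterval of $[t_*,\infty)$ *regular* in either of the following cases.

- It lies in one tracking phase, and $\|\zeta\|\le2C_0$ on it. Then $Z\le\mu+C\nu\le2\mu$.
- It lies on one side of the junction of a replay begun after $t_*$, and $Y\le2\mu$ on it.

In both cases $\hat h-h=O(\nu)$. For a replay this holds because the stored estimates date from after $t_*$. The right side of (18) is therefore at most $C\nu$.

**Proposition 3.4.** *On a regular interval starting at $t_1$, $Y(t)\le C(Y(t_1)+\nu)$. If the interval is unbounded, then $\limsup Y\le C\nu$.*

*Proof.* Define $u^d=(T^d,\tau^d)$ by $m\dot s=\beta(T-T^d)$ and $J\dot r=\tau-\tau^d$. In a replay, only $\tau^d$ is needed.

During tracking, (13) gives $\eta,\dot\eta,\ddot\eta=O(\|y\|+\nu)$. The same bound holds for $w,\dot w,\ddot w$, since $\omega_r$ and $\dot\omega_r$ are bounded. By (14), it also holds for $\omega_c-\omega_r$, $\dot\omega_c-\dot\omega_r$ and $\tau_c-\tau^r$. In addition, $\beta=1+O(Z)\ge\frac12$. Now (12) and (21) give $u^d=u^r+O(\mu)$. Thus $u^d+\mathbb B(\varepsilon/8)\subset U$ for small $\mu$.

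During a replay, (12) and Lemma 3.4 give $\tau^d+\mathbb B(\varepsilon/8)\subset\mathcal T$ for small $\mu$.

Let $V=ms^2+r^TJr$, and suppose that $V>0$. During tracking, apply (18) with $u'=u^d-\frac\varepsilon8h/\|h\|$. During a replay, apply it with any $u'\in U$ whose torque is $\tau^d-\frac\varepsilon8r/\|r\|$. In both cases,
$$\tfrac12\dot V=h^T(u-u^d)\le-\frac\varepsilon8\|h\|+C\nu\le-\frac{\varepsilon}{16\sqrt\Lambda}\sqrt V+C\nu.$$
Hence $\sqrt V$ decreases at a rate of at least $\varepsilon/(32\sqrt\Lambda)$ whenever it exceeds a fixed multiple of $\nu$. This proves both claims for $|s|+\|r\|$. The second relation in (12) then proves them for $\Psi$. ∎

**Proposition 3.5.** *On a regular tracking interval starting at $t_1$,*
$$\|y(t)\|\le\|y(t_1)\|+C(Y(t_1)+\nu).$$
*If the interval is unbounded, then $\limsup\|y\|\le C\nu$.*

*Proof.* Put $q=Re_3/\beta$. Since $\beta\ge\frac12$ and $\omega=O(1)$, we have $q,\dot q=O(1)$. By (15), $q=b+(I_3-bb^T)\eta+O(\Psi)$. Solving (21) for $T$ gives
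$$\dot v^e=(\dot s+f_r+b^T\eta)\,q-f_rb+O(Y+\nu).$$
To remove $\dot s$, set $\tilde v=v^e-sq$. Then
$$\dot p^e=\tilde v+O(Y),\qquad \dot{\tilde v}=G\eta+O(Y+\nu),\qquad G=bb^T+(f_r+b^T\eta)(I_3-bb^T).$$
For small $\mu$ we have $\|\eta\|\le\alpha$, so $\alpha I_3\le G\le2\Lambda^2I_3$.

Let $\tilde z$ be $z$ with $\tilde v$ in place of $v^e$, and let $\tilde y=P\tilde z$. Then $\tilde y-y=O(Y)$, and (13) gives
$$\lambda\dot{\tilde z}=(\tilde z_2,\ G\tilde z_3,\ \tilde z_4,\ -k_4\tilde y_4)-\dot\lambda\,\Gamma\tilde z+O(Y+\nu).$$
By Lemma 3.2 and the choice of $\kappa$,
$$\lambda\frac{\mathrm d}{\mathrm dt}\|\tilde y\|\le-\tfrac14\|\tilde y\|+C(Y+\nu).$$
Both claims now follow from Proposition 3.4, since $\lambda=1$ eventually on an unbounded interval. ∎

**Proposition 3.6.** *The tracking phase that follows a replay begun after $t_*$ never ends.*

*Proof.* At the start $t_0$ of the replay, $Y=0$. Proposition 3.4 and continuity give $Y\le C\nu<2\mu$ up to the junction. The point $(R^\sharp,\omega^\sharp)$ lies within $2\nu$ of $(R_r,\omega_r)(t_0)$, so $Y$ jumps by $O(\nu)$ there. A second application of Proposition 3.4 gives $Y\le C\nu$ up to $t_1=t_0+H$.

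At $t_1$, the commands (19) and (14) both equal $(R_r,\omega_r)$. The reset gives $\|\zeta(t_1)\|\le\nu$. Hence $Y(t_1)\le C\nu$ and $\|y(t_1)\|\le\mu/4+C\nu$. By Propositions 3.3–3.5, throughout the tracking phase,
$$\|\zeta\|\le C_0,\qquad Z\le\mu/4+C\nu\le\mu/3.$$

Suppose that the phase ends at a finite time $t_2\ge t_1$. The variables $Z$ and $\zeta$ are continuous along the tracking dynamics. Thus $Z\le\mu/2$ and $\|\zeta\|\le2C_0$ at $t_2$ and slightly beyond it. By (21), $\hat Z<\mu$ there, which contradicts the definition of $t_2$. ∎

At most one replay therefore begins after $t_*$, and the last phase is an unbounded tracking phase. By Proposition 3.3, a tail of this phase is regular, and $\lambda=1$ on a further tail. There, (14) gives $\mathcal E\le CZ$. Propositions 3.4 and 3.5 yield $\limsup\mathcal E\le C\nu$. Letting $\nu\downarrow D(A)$ proves (20) and completes the proof of Theorem 3.2. ∎

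**Remark 3.1.** In the setting of [1], the leader's neighbours receive $p_r,\dots,p_r^{(3)}$ continuously. They can form the packets themselves by (5), and $A_i=0$ by Remark 2.1. Theorem 3.2 thus gives the conclusion of the main theorem of [1] from the same leader data, with a torque bound independent of the initial state.

### 3.6 Solvability analysis

A *causal protocol* is any rule under which, for given deliveries and initial follower states, $x_i(t)$ is determined by the leader's motion on $[0,\theta_i(t)]$. Every deterministic distributed controller has this property. It may know the deliveries and the class of leaders in advance, and it may use unlimited messages and inputs.

Let $M=(M_k)_{k\ge0}$ take values in $(0,\infty]$, with $M_0<g$ and $M_1,M_2<\infty$. Suppose that either $M_k=\infty$ for all large $k$, or $M$ is finite and log-convex. In the former case, $M$ is not quasi-analytic. Let $\mathcal S\subset\mathbb R$ be closed. The class $\mathcal P(M,\mathcal S)$ consists of the position leaders with these two properties:

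- Each component of $p_r^{(k+2)}$ is bounded in absolute value by $M_k$ whenever $M_k<\infty$.
- The acceleration $\ddot p_r$ extends to a bounded function on $\mathbb R$ whose distributional Fourier transform is supported in $\mathcal S$.

The leaders of [1] correspond to $M_k=\infty$ for $k\ge3$ and $\mathcal S=\mathbb R$.

**Theorem 3.3.** *Let Assumption 2.2 hold, and let Assumption 2.1 hold with the same $\varepsilon,\Lambda$ for all leaders in $\mathcal P(M,\mathcal S)$. The following statements are equivalent.*

*(i) For some initial follower states, some causal protocol achieves $p_i-p_r\to\delta_i$ for all $i$ and all leaders in $\mathcal P(M,\mathcal S)$.*

*(ii) The controller of Theorem 3.2 achieves (3) for all initial states and all leaders in $\mathcal P(M,\mathcal S)$.*

*(iii) $A_i=0$ for all $i$, or $M$ is quasi-analytic, or $\mathcal S\ne\mathbb R$.*

*Proof.* The proposed controller is a causal protocol, so (ii) implies (i). Theorem 3.2 and Proposition 3.7 show that (iii) implies (ii). Proposition 3.8 shows that (i) implies (iii). ∎

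**Proposition 3.7.** *A position leader is predictable in each of the following cases.*

*(a) The components of $p_r^{(k+2)}$ are bounded by $M_k$ for a quasi-analytic sequence $(M_k)$.*

*(b) $\ddot p_r$ extends to a bounded function whose Fourier transform vanishes on an open interval.*

*(c) $\ddot p_r$ extends to a Bohr almost periodic function.*

*(d) $\ddot p_r=Q(\chi)$ and $\dot\chi=S(\chi)$, where $\chi(t)$ stays in a compact subset of some $\mathbb R^d$ near which $Q$ and $S$ are real analytic.*

*Proof.* Let $X\in\Omega$ be the limit of the windows at times $t_j$. Along a subsequence, $\ddot p_r(t_j+\cdot)$ and its derivative converge locally uniformly. The limiting acceleration is the derivative of the velocity component of $X$, and it determines $X$ through (5) and (6).

Suppose that $X,X'\in\Omega$ agree on $(-\infty,0]$. Let $\phi$ be a component of the difference of their accelerations. It is bounded and continuous and vanishes on $(-\infty,0]$. It suffices to prove that $\phi=0$.

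(a) The derivative bounds pass to the limit by the Arzelà–Ascoli theorem. Thus $|\phi^{(k)}|\le2M_k$, and Lemma 2.1 applies.

(b) The translates converge boundedly and pointwise, hence as tempered distributions. The Fourier transform of $\phi$ therefore vanishes on the given interval. Take a nonzero Schwartz function $\phi_0$ whose transform is supported sufficiently near the origin. The product $\phi\phi_0$ lies in $L^2$ and vanishes on a half-line, and its transform vanishes on a smaller interval. By Lemma 2.2, $\phi\phi_0=0$. Since $\phi_0$ is real analytic, its zeros are isolated, so $\phi=0$.

(c) Limits of translates of an almost periodic function are almost periodic. Hence $\phi$ is almost periodic, and such a function is zero if it vanishes on a half-line.

(d) By compactness, the solution through each $\chi(t)$ extends holomorphically to a disc of fixed radius on which $Q(\chi)$ is uniformly bounded. Cauchy's estimates give (a) with $M_k=B^{k+1}k!$ for some $B$. ∎

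**Proposition 3.8.** *Suppose that $M$ is not quasi-analytic and that $0<A_i<\infty$ for some $i$. There is $\rho>0$ such that, for every causal protocol and all initial follower states, some leader in $\mathcal P(M,\mathbb R)$ with bounded position and velocity gives*
$$\limsup_{t\to\infty}\|p_i-p_r-\delta_i\|\ge\rho.$$

*Proof.* There is a nonzero real smooth function $\phi$ of compact support with $|\phi^{(k)}|\le M_k/2$ for all $k$. If only finitely many $M_k$ are finite, scale any bump function. Otherwise, take the function in Lemma 2.1 and rescale its argument and amplitude. Translate it so that its support lies in $[0,l]$ and contains $0$.

Let $\Theta$ vanish on $(-\infty,0]$ and satisfy
$$\ddot\Theta(t)=\phi(t)-2\phi(t-l)+\phi(t-2l).$$
Then $|\Theta^{(k+2)}|\le M_k$. The function $\Theta$ is a second difference of a function that is affine on $[l,\infty)$, so it is supported in $[0,3l]$. Since $0\in\operatorname{supp}\phi$, there is $a\in(0,A_i)$ with $\rho:=|\Theta(a)|>0$.

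Choose $t_k\to\infty$ such that $t_k-\theta_i(t_k)\ge a$ and the stamps $\theta^k=\theta_i(t_k)$ increase by more than $3l$ at each step. For any signs $c_k=\pm1$, the leader
$$p_r(t)=\sum_kc_k\Theta(t-\theta^k)\,e_3$$
belongs to $\mathcal P(M,\mathbb R)$ and has bounded position and velocity.

Since $\theta_i$ is nondecreasing, $\theta_i(\theta^k+a)\le\theta^k$. The position $p_i(\theta^k+a)$ therefore depends only on $c_1,\dots,c_{k-1}$. The two possible values of $p_r(\theta^k+a)$ are $2\rho$ apart. Choose the signs successively so that the error at each time $\theta^k+a$ is at least $\rho$. ∎

**Remark 3.2.** The branching in (20) also limits what any protocol can guarantee uniformly. Let $X,X'\in\Omega$ have the same past, and let $a<A_i$. There are arbitrarily late $\theta$ with $\theta_i(\theta+a)\le\theta$. At time $\theta+a$, follower $i$ cannot distinguish the leaders $X(\cdot-\theta)$ and $X'(\cdot-\theta)$. Hence every causal protocol satisfies
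$$\limsup_{t\to\infty}\ \sup\mathcal E_i(t)\ge D(A_i)/2,$$
where the supremum is over all time shifts of limit motions. This is a worst-case bound over those motions, and it need not hold for each individual leader.

## 4 Examples

The following examples are verified analytically.

**Example 4.1.** Consider four followers. At each integer time $k$, only the link from node $j=k\bmod4$ to node $j+1$ is used, with an unknown delay in $(0,1]$. The graph is never connected, and $4\le A_i\le8$.

Let $\ddot p_r$ be a multiple of a solution of the Lorenz equations, scaled so that $M_0<g$, and choose $U_i$ as after Definition 2.1. The Lorenz vector field is polynomial and its forward solutions are bounded. By Proposition 3.7(d) and Theorem 3.2, all followers achieve (3), although none knows the equations or their dimension. On the same network, Proposition 3.8 shows that no causal protocol tracks every leader admitted in [1].

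**Example 4.2.** Let $J_i$ be diagonal, and let the leader fly repeated loops:
$$R_r=\exp(\varpi te_2^\times),\qquad f_r=g(3+2\cos\varpi t),\qquad \varpi>0.$$
The windows depend only on the phase, which the attitude determines, so the leader is predictable. The nominal torque is zero and the nominal thrust lies in $[m_ig,5m_ig]$. Assumption 2.1 therefore holds for $U_i=[0,6m_ig]\times\mathbb B(\bar\tau)$ with any $\bar\tau>0$. Objective (3) is achieved over every network satisfying Assumption 2.2. This trajectory includes inverted flight and is excluded by the hypotheses of [1] and [11].

**Example 4.3.** The margin in Assumption 2.1(b) cannot be set to zero. Let $U_i=[0,\bar T]\times\mathbb B(\bar\tau)$, $R_r=I_3$ and $f_r=\bar T/m_i$. Then $u_i^r\in U_i$, but $e_3^T(\dot v_i-\dot v_r)\le0$ for every admissible input. A follower that starts with a smaller vertical velocity never removes that error.

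## 5 Conclusion

Coordinated tracking of VTOL UAVs has been extended to directed networks with bounded outages and delays, under thrust and torque limits and without a leader model. Under Assumptions 2.1 and 2.2, one controller gives exact asymptotic tracking whenever the leader is predictable or the ages tend to zero. For the classes $\mathcal P(M,\mathcal S)$, it succeeds whenever any causal protocol does. The design requires a common clock, and its memory, packet size and the gain in (17) grow with time. Convergence rates and implementations with bounded memory remain to be studied.
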